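\documentclass[journal]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sn}{\mathbb{S}^n}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\dU}{d_{\mathcal{U}}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
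\newcommand{\nud}{\boldsymbol{\nu}_d}
\newcommand{\Jd}{\mathbf{J}_d}

\title{A Short Proof of the Sawant--Tayebi Theorem on Dynamic Constrained Stabilization on the $n$-sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the theorem of Sawant and Tayebi on second-order systems on the $n$-sphere whose damping gain is inversely proportional to the separation from an unsafe set near that set. The theorem guarantees safety and almost global asymptotic stability of a target, given a continuously differentiable desired vector field that points away from the unsafe set near its boundary, and whose only chain recurrent points are the linearly stable target and finitely many linearly unstable equilibria. We give a short proof that uses neither invariant manifolds nor the theory of asymptotically autonomous systems. A single monotone quantity replaces the original safety analysis and also yields an explicit lower bound on the separation.
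\end{abstract}

\section{Introduction}

Pointing directions and unit quaternions are points of a sphere, so reorienting a rigid body around forbidden attitudes leads to a constrained second-order control problem on the $n$-sphere. One approach is to design a safe velocity field first, and then to use the acceleration to track it.

In \cite{kvalheim}, a feedback attributed there to Koditschek is shown to reproduce prescribed first-order dynamics asymptotically, for fully actuated systems on compact manifolds with high gain and no constraints. In \cite{molnar}, safety under velocity tracking is certified, for suitable initial conditions, by subtracting a measure of the tracking error from a barrier function. In \cite{tang,smaili}, collisions are prevented by a damping term that is inversely proportional to the distance to an obstacle. In \cite{euclid}, Sawant and Tayebi combine such a gain with velocity tracking in Euclidean space. In \cite[Theorem 1]{sphere}, they prove that this design is safe and almost globally stabilizing on the $n$-sphere, under the conditions on the velocity field recalled in Section~\ref{sec:problem}.

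Although the controller is simple, its analysis in \cite{sphere} has several stages. A first collision time is assumed, the velocity and then the separation are bounded, and the tracking error is shown to vanish at that time, which contradicts the strict repulsion of the velocity field. A second argument keeps the solution away from the boundary for large times. Convergence is then drawn from the theory of asymptotically autonomous semiflows \cite{mst}, and the exceptional initial conditions are handled by the center manifold theorem. These last two stages parallel the analysis of cascades in \cite{welde}.

In this work, we prove all of \cite[Theorem 1]{sphere}, under slightly weaker hypotheses, in three short steps.
\begin{enumerate}
\item Near the unsafe set, the logarithm of the separation minus a multiple of the tracking error norm cannot decrease. This gives safety, existence for all time and precompactness at once.
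\item Sampling a solution between two visits near a limit point produces a closed chain of the velocity field, so the limit point is an equilibrium.
\item The initial conditions trapped near an undesired equilibrium meet each line of one fixed direction at most once, so they have measure zero.
\end{enumerate}

The main simplification is the first step. It combines the integration of the relative rate of approach into a logarithm, which underlies the barrier feedback of \cite{tang}, with the subtraction of the tracking error in \cite{molnar}. The other two steps use classical ideas and are proved in full, in place of the two theorems quoted in \cite{sphere}. The second adapts the argument that limit sets are chain recurrent \cite{conley,mst}. The third applies a Lyapunov--Chetaev quadratic form \cite[Section 4.3]{khalil} to the difference of two solutions, as in the cone conditions of \cite[Section 4.3]{zgl}.

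\section{Notations and preliminaries}\label{sec:notations}

We keep the notation of \cite{sphere}. The unit sphere of $\R^{n+1}$ is $\Sn$, and closures and boundaries of its subsets are relative to $\Sn$. The Euclidean norm and the induced matrix norm are both written $\|\cdot\|$. A null set is a set of Lebesgue measure zero in local coordinates.

\noindent{\bf Tangent space:} For $\bx\in\Sn$, the matrix $\bP(\bx)=\bI_{n+1}-\bx\bx^\top$ is the orthogonal projection onto $\mathsf{T}_{\bx}\Sn=\bx^\perp$.

\noindent{\bf Chain recurrence:} Let $\Phi_t$ be the flow of a vector field on an open set $\cM\subset\Sn$. A point $\bp\in\cM$ is chain recurrent if, for all $\varepsilon,T>0$, one can find $N\geq1$, points $\bp_0,\ldots,\bp_N\in\cM$ with $\bp_0=\bp_N=\bp$, and times $\tau_i\geq T$ such that
\[
\|\Phi_{\tau_i}(\bp_i)-\bp_{i+1}\|<\varepsilon,\qquad 0\leq i<N.
\]

\noindent{\bf Standard facts:} Besides linear algebra, calculus and Fubini's theorem, we use only the following textbook properties of a $\mathcal{C}^1$ vector field \cite{perko,khalil}. Solutions are unique, the flow is $\mathcal{C}^1$, and its time-$t$ maps are diffeomorphisms between open sets, so they and their inverses preserve null sets. A forward solution confined to a compact set exists for all $t\geq0$ and approaches its $\omega$-limit set, which is nonempty and connected. An equilibrium with a Hurwitz linearization is asymptotically stable.

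\section{Problem statement}\label{sec:problem}

The plant is
\begin{equation}\label{eq:plant}
\dot{\bx}=\bP(\bx)\bv,\qquad \dot{\bv}=\bu,
\end{equation}
with $\bx\in\Sn$ and $\bv,\bu\in\R^{n+1}$. A closed unsafe set $\cU\subset\Sn$ is given. We write $\cM=\Sn\setminus\cU$ for the free space and $\cX=\cM\times\R^{n+1}$ for the state space.

Separation from $\cU$ is measured by a continuous function $\dU:\overline{\cM}\to[0,\infty)$ with two properties:
\begin{enumerate}
\item[D1] It is positive on $\cM$ and zero on $\partial\cU$.
\item[D2] For some $\delta_u,D_d>0$, it is $\mathcal{C}^1$ and satisfies $\|\bP(\bx)\nabla\dU(\bx)\|\leq D_d$ wherever $0<\dU(\bx)\leq\delta_u$.
\end{enumerate}

The desired motion is $\dot{\bx}=\nud(\bx)$, where $\nud$ is a tangent vector field on $\cM$ with Jacobian $\Jd$ and flow $\Phi_t$. It is subject to the following conditions:
\begin{enumerate}
\item[V1] For some $\mu\geq0$ and $\delta_d\in(0,\delta_u]$, one has $\nabla\dU(\bx)^\top\nud(\bx)\geq\mu$ wherever $0<\dU(\bx)\leq\delta_d$.
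\item[V2] The zeros of $\nud$ are the target $\bx_d\in\cM$ and a finite set $\cE$ of other points. Every chain recurrent point of $\Phi_t$ lies in $\cE\cup\{\bx_d\}$.
\item[V3] The field $\nud$ is $\mathcal{C}^1$ on $\cM$.
\item[V4] The restriction of $\Jd(\bp)$ to $\mathsf{T}_{\bp}\Sn$ is Hurwitz for $\bp=\bx_d$, and has an eigenvalue with positive real part for each $\bp\in\cE$.
\end{enumerate}
In V4, $\Jd(\bp)$ maps $\mathsf{T}_{\bp}\Sn$ into itself, as one sees by differentiating $\bx^\top\nud(\bx)=0$ at a zero of $\nud$. The points of $\cE$ need not be hyperbolic.

\begin{remark}\label{rem:hypotheses}
All of these conditions are assumed in \cite[Theorem 1]{sphere}. That theorem also assumes that $\mu>0$, that $\nud$ is bounded (Property V5 there), that $\cM$ is path connected, and that $\cU$ has finitely many components with $\mathcal{C}^2$ boundaries. We use none of these further assumptions. Verifying the conditions for a particular field around star-shaped obstacles is a separate matter \cite[Lemma 2]{sphere}, which we do not revisit.
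\end{remark}

The goal is to show that the feedback of \cite{sphere} keeps every solution in $\cX$ and makes $(\bx_d,\bzero)$ almost globally asymptotically stable. This means that $(\bx_d,\bzero)$ is Lyapunov stable and attracts all initial conditions outside a null subset of $\cX$.

\section{Generic feedback control analysis}\label{sec:analysis}

The feedback of \cite{sphere} is
\begin{equation}\label{eq:control}
\bu=-k_d\beta(\dU(\bx))(\bv-\nud(\bx))+\Jd(\bx)\bP(\bx)\bv.
\end{equation}
Here $k_d>0$, and $\beta:(0,\infty)\to(0,\infty)$ is a $\mathcal{C}^1$ function with
\begin{equation}\label{eq:beta}
\beta(s)=1/s\ \text{ for } s\leq\epsilon_1,\qquad \beta(s)=1\ \text{ for } s\geq\epsilon_2,
\end{equation}
where $0<\epsilon_1<\epsilon_2<\delta_u$. The gain $b(\bx):=k_d\beta(\dU(\bx))$ is at least $b_0:=k_d\min_{[\epsilon_1,\epsilon_2]}\beta>0$. It is $\mathcal{C}^1$ on $\cM$, since it is $\mathcal{C}^1$ where $\dU<\delta_u$ and constant where $\dU>\epsilon_2$.

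As in \cite{sphere}, let $\bz=\bv-\nud(\bx)$ be the tracking error. The last term of \eqref{eq:control} is the time derivative of $\nud(\bx)$, so the closed loop becomes
\begin{equation}\label{eq:error}
\dot{\bx}=\nud(\bx)+\bP(\bx)\bz,\qquad \dot{\bz}=-b(\bx)\bz.
\end{equation}
The map $(\bx,\bv)\mapsto(\bx,\bz)$ is a $\mathcal{C}^1$ diffeomorphism of $\cX$ that fixes $(\bp,\bzero)$ whenever $\nud(\bp)=\bzero$. It preserves stability, convergence and null sets, so it suffices to study \eqref{eq:error}. This is a $\mathcal{C}^1$ system on $\cX$, and its flow $\Psi_t$ satisfies
\begin{equation}\label{eq:slice}
\Psi_t(\bx,\bzero)=(\Phi_t(\bx),\bzero).
\end{equation}

The key observation is that
\[
\ln\dU(\bx)-\frac{D_d}{k_d}\|\bz\|
\]
is nondecreasing near $\cU$. There, any drop in $\ln\dU$ costs a proportional drop in $\|\bz\|$, and $\|\bz\|$ can lose no more than its initial value. The next lemma records the resulting bound.

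\begin{lemma}\label{lem:safety}
Assume D1, D2, V1 and V3, and let $\rho=\min\{\delta_d,\epsilon_1\}$. Every solution of \eqref{eq:error} starting in $\cX$ exists for all $t\geq0$ and has the following properties:
\begin{enumerate}
\item $\|\bz(t)\|$ is nonincreasing and at most $\|\bz(0)\|e^{-b_0t}$.
\item The solution stays in the compact set
\[
\cK=\{(\bx,\bz)\in\cX\mid \dU(\bx)\geq c,\ \|\bz\|\leq\|\bz(0)\|\},
\]
where
\begin{equation}\label{eq:clearance}
c=\min\{\dU(\bx(0)),\rho\}\,e^{-D_d\|\bz(0)\|/k_d}>0.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lemma}.
\end{proof}

With every solution confined to a compact set, V2 identifies the possible limits and V4 decides which of them attract a set of positive measure. By Remark~\ref{rem:hypotheses}, the next theorem contains \cite[Theorem 1]{sphere}.

\begin{theorem}\label{thm:main}
Assume D1, D2 and V1--V4. Then the system \eqref{eq:plant} with the feedback \eqref{eq:control} has the following properties:
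\begin{enumerate}
\item Every solution starting in $\cX=\cM\times\R^{n+1}$ exists and remains in $\cX$ for all $t\geq0$.
\item Along every such solution, $\|\bv-\nud(\bx)\|$ never increases and tends to zero exponentially.
\item The equilibria are exactly the points $(\bp,\bzero)$ with $\bp\in\cE\cup\{\bx_d\}$.
\item The point $(\bx_d,\bzero)$ is Lyapunov stable and attracts almost every initial condition in $\cX$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:theorem}.
\end{proof}

\begin{remark}
The two further conclusions of \cite[Lemma 1]{sphere} are not needed for the theorem, but they follow at once. The input is bounded along each solution, being a continuous function on $\cK$. If $\mu>0$, then for large $t$ one has $\dot{d}_{\cU}\geq\mu-D_d\|\bz\|\geq\mu/2$ whenever $\dU<\delta_d$, so $\dU\geq\delta_d$ from some time on.
\end{remark}

\section{Conclusion}

Under D1, D2 and V1--V4, the guarantees of the Sawant--Tayebi controller follow from one monotone quantity, one sampling argument and one quadratic form. Strict repulsion and boundedness of the desired field are unnecessary, as is any boundary regularity beyond D1 and D2. The proof also gives the explicit safety margin \eqref{eq:clearance}. As in \cite{sphere}, the input is unconstrained, and actuator limits are not addressed.

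\appendices

\section{Proof of Lemma \ref{lem:safety}}\label{app:lemma}

Consider a solution on its maximal forward interval of existence in $\cX$, and put $h(t)=\dU(\bx(t))$ and $r(t)=\|\bz(t)\|$. Since $\bz(t)=\bz(0)\exp(-\int_0^t b(\bx(s))\,ds)$, we have
\[
\dot r=-b(\bx)r\leq-b_0r,
\]
which gives Claim 1.

When $h\leq\rho$, one has $b(\bx)=k_d/h$ by \eqref{eq:beta}, and $\dot h\geq\mu-D_dr$ by V1 and D2. Therefore
\begin{equation}\label{eq:key}
\frac{d}{dt}\Big(\ln h-\frac{D_d}{k_d}r\Big)=\frac{\dot h+D_dr}{h}\geq0\quad\text{when } h\leq\rho.
\end{equation}
If $h(t)\geq\rho$, then $h(t)\geq c$. Otherwise, let $s\geq0$ be the least time such that $h\leq\rho$ on $[s,t]$. Then $s=0$ or $h(s)=\rho$, and \eqref{eq:key} gives
\[
\ln h(t)\geq\ln h(s)-\frac{D_d}{k_d}r(s)\geq\ln c.
\]
Thus the solution stays in $\cK$. This set is compact because $\dU$ is continuous on $\overline{\cM}$ and vanishes on $\overline{\cM}\setminus\cM=\partial\cU$. Hence the solution exists for all $t\geq0$. \qed

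\section{Proof of Theorem \ref{thm:main}}\label{app:theorem}

Lemma~\ref{lem:safety} gives Claims 1 and 2. Since $b>0$, the right-hand side of \eqref{eq:error} vanishes exactly when $\bz=\bzero$ and $\nud(\bx)=\bzero$, which gives Claim 3. We prove Claim 4 in two parts.

\medskip
\noindent{\bf Part 1:} \emph{Every solution converges to an equilibrium.}

Let $\by(t)=(\bx(t),\bz(t))$ be a solution, with $\cK$ as in Lemma~\ref{lem:safety}. Each of its $\omega$-limit points has the form $(\bp,\bzero)\in\cK$. We show that $\bp$ is chain recurrent for $\Phi_t$.

Fix $\varepsilon,T>0$. The flow $\Psi$ is uniformly continuous on $[0,2T]\times\cK$. Hence there is $\eta\in(0,\varepsilon/2)$ such that two solutions starting in $\cK$ less than $\eta$ apart remain less than $\varepsilon/2$ apart on $[0,2T]$.

Choose times $s$ and $s'\geq s+T$ at which $\by$ is less than $\eta$ from $(\bp,\bzero)$. By monotonicity, $\|\bz(t)\|<\eta$ for all $t\geq s$. Divide $[s,s']$ into $N=\lfloor(s'-s)/T\rfloor$ intervals of equal length $\tau\in[T,2T]$, with endpoints $t_i=s+i\tau$. Set
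\[
\bp_0=\bp_N=\bp,\qquad \bp_i=\bx(t_i)\quad(0<i<N).
\]
Each $(\bp_i,\bzero)$ lies in $\cK$ and is less than $\eta$ from $\by(t_i)$. By \eqref{eq:slice},
\begin{align*}
\|\Phi_\tau(\bp_i)-\bp_{i+1}\|
&\leq\|\Psi_\tau(\bp_i,\bzero)-\Psi_\tau(\by(t_i))\|\\
&\quad+\|\by(t_{i+1})-(\bp_{i+1},\bzero)\|<\varepsilon.
\end{align*}
So $\bp$ is chain recurrent, and V2 gives $\bp\in\cE\cup\{\bx_d\}$. The $\omega$-limit set is therefore finite. Being nonempty and connected, it is a single equilibrium, to which $\by(t)$ converges.

\medskip
\noindent{\bf Part 2:} \emph{The target is asymptotically stable, and every other equilibrium attracts only a null set.}

We need the following lemma.

\begin{lemma}\label{lem:null}
Let $\mathbf{f}$ be a $\mathcal{C}^1$ vector field near $\bzero\in\R^m$ with $\mathbf{f}(\bzero)=\bzero$. Suppose that $\bA=D\mathbf{f}(\bzero)$ has an eigenvalue $a$ with $\operatorname{Re}a>0$. Then, for every sufficiently small closed ball $\cB$ centered at $\bzero$, the set $\Gamma$ of points whose solutions stay in $\cB$ for all $t\geq0$ is null.
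\end{lemma}

\begin{proof}
Choose $\lambda\in(0,2\operatorname{Re}a)$ outside the finite spectrum of the linear map $\bQ\mapsto\bA^\top\bQ+\bQ\bA$ on real symmetric matrices. Then some real symmetric $\bQ$ satisfies
\begin{equation}\label{eq:lyap}
\bA^\top\bQ+\bQ\bA=\lambda\bQ+\bI_m.
\end{equation}
Put $q(\bw)=\bw^\top\bQ\bw$. For a complex eigenvector $\bzeta$ of $\bA$ with eigenvalue $a$, \eqref{eq:lyap} gives
\[
(2\operatorname{Re}a-\lambda)\,\bar{\bzeta}^\top\bQ\bzeta=\|\bzeta\|^2>0.
\]
Since $\bar{\bzeta}^\top\bQ\bzeta=q(\operatorname{Re}\bzeta)+q(\operatorname{Im}\bzeta)$, some real vector $\mathbf{e}$ has $q(\mathbf{e})>0$.

Take $\cB$ so small that $2\|\bQ\|\,\|D\mathbf{f}-\bA\|\leq1$ on $\cB$. Let $\bw(t)$ be the difference of two solutions starting in $\Gamma$. The mean value inequality gives $2\|\bQ\|\,\|\dot{\bw}-\bA\bw\|\leq\|\bw\|$, so by \eqref{eq:lyap},
\[
\frac{d}{dt}q(\bw)=\lambda q(\bw)+\|\bw\|^2+2\bw^\top\bQ(\dot{\bw}-\bA\bw)\geq\lambda q(\bw).
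\]
Thus $q(\bw(t))\geq e^{\lambda t}q(\bw(0))$. As $\bw$ is bounded, $q(\bw(0))\leq0$. Consequently, no line parallel to $\mathbf{e}$ contains two points of $\Gamma$. The set $\Gamma$ is closed by continuity of the flow, so it is null by Fubini's theorem.
\end{proof}

Near an equilibrium $(\bp,\bzero)$, use the chart $(\bx,\bz)\mapsto(\bP(\bp)\bx,\bz)$, with values in $\mathsf{T}_{\bp}\Sn\times\R^{n+1}\cong\R^{2n+1}$. In this chart, the linearization of \eqref{eq:error} is
\[
\begin{bmatrix}
\Jd(\bp)|_{\mathsf{T}_{\bp}\Sn} & \bP(\bp)\\
\bzero & -b(\bp)\bI_{n+1}
\end{bmatrix}.
\]
For $\bp=\bx_d$, it is Hurwitz by V4, so $(\bx_d,\bzero)$ is asymptotically stable.

For $\bp\in\cE$, it has an eigenvalue with positive real part by V4. Lemma~\ref{lem:null} then provides a null set $\Gamma$, which we regard as a subset of $\cX$ through the chart. A solution converging to $(\bp,\bzero)$ eventually stays in the ball $\cB$, so it lies in $\Gamma$ at some integer time $j\geq0$. Its initial condition therefore belongs to $\bigcup_{j\geq0}\Psi_j^{-1}(\Gamma)$, a countable union of null sets.

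Since $\cE$ is finite, Part 1 now shows that almost every solution converges to $(\bx_d,\bzero)$. This proves Claim 4. \qed

\end{document}
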